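# Pruning Robust Graphs to Near-Linear Size: A Polylogarithmic Loss of Robustness Suffices and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructions of sparse $r$-robust graphs assume that the designer may link any two agents. In a deployed network, links must be chosen from a given graph. This paper studies how many edges of an undirected $r$-robust graph on $n$ nodes must be kept, in the worst case, to obtain a $k$-robust spanning subgraph. (a) We show that robustness, unlike connectivity, cannot always be preserved by a sparse subgraph. For $k=r\ge2$, some graphs require $\Omega(n^2)$ edges. For every fixed $r\ge 2$, some $r$-robust graphs require $n^{2-o(1)}$ edges merely to remain $2$-robust. The same lower bound holds whenever $2\le k\le n^{o(1)}$ and $1\le r/k\le(\ln n)^{1/5}$. (b) We show that if $r/k\ge C\ln^4 n$, where $C$ is an absolute constant, then every $r$-robust graph has a $k$-robust spanning subgraph with $O(kn\ln^5 n)$ edges. For $2\le k\le n^{o(1)}$, the worst-case edge count thus falls from almost quadratic to almost linear within a polylogarithmic range of $r/k$.

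**Index Terms:** Resilient consensus, $r$-robustness, graph sparsification, extremal graph theory.

## I. Introduction

Agents in a distributed system often have to agree on a value while some of them transmit false information. The Weighted Mean Subsequence Reduced (W-MSR) algorithm achieves this by having each agent discard extreme values. Its guarantees are stated in terms of the $r$- and $(r,s)$-robustness of the communication graph [3], [4]. Since every link costs energy and bandwidth, one would like to obtain robustness from few links.

This question has mainly been studied with no restriction on the links. Attaching nodes one at a time gives $r$-robust graphs with at most $rn$ edges [3], [4], and sparse random graphs can also be robust [5], [6]. Lee and Panagou [1], [2] determined the exact minimum edge count at the maximum level $r=\lceil n/2\rceil$. They also constructed graphs attaining it, called Minimal Edge Robust Graphs (MERGs).

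One motivation in [1] is limited communication range. Such a limit also determines which links exist, so a prescribed topology may be unavailable. The designer must then select a sparse robust subgraph of the graph of feasible links. Wehbe and Williams [7] enumerate minimal robust edge sets to compute the probability that a network is resilient. We are not aware of earlier nontrivial bounds on how large such sets may have to be.

For other measures of connectivity, the answer is classical. Every $k$-connected graph has a $k$-connected spanning subgraph with at most $kn$ edges [8], [9]. Cut values and Laplacians can be approximated by weighted subgraphs of near-linear size [10], [11]. These results do not settle the problem for robustness, which requires many edges leaving a set to meet at a single node. For example, two large cliques joined by a perfect matching are highly connected but not $2$-robust [5].

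*Contributions.* We establish the following results.

1. Without loss of robustness, a quadratic number of edges may be needed. For all large $n$ and all $2\le r\le\lceil n/2\rceil$, some $r$-robust graph has no $r$-robust spanning subgraph with fewer than $n^2/125$ edges (Theorem 1).
2. A constant or slowly growing loss hardly helps. If $2\le k\le n^{1/4}$ and $k\le r\le k(\ln n)^{1/5}$, some $r$-robust graph needs $(n/k^2)^{2-o(1)}$ edges to remain $k$-robust (Theorem 2).
3. A polylogarithmic loss always suffices. If $r\ge Ck\ln^4n$, every $r$-robust graph has a $k$-robust spanning subgraph with at most $Ckn\ln^5n$ edges (Theorem 3). This is an existence result, and we do not claim an efficient algorithm.

Theorem 2 uses the sphere construction of Behrend [12] in the manner of Ruzsa and Szemerédi [13]. Such graphs also obstruct the sparsification of matchings [14]. Its proof extracts a global object from short local lists, an idea taken from Barto and Kozik [15]; we prove the version we need directly. The rounds in Theorem 3 are modeled on the cut-matching game [16] and its entropy analysis [17], and use a standard random projection argument [18].

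Section II gives definitions and states the problems. Section III proves the lower bounds, and Section IV constructs the sparse subgraphs. Section V draws consequences and compares them with known results. Section VI concludes, and the Appendix contains one deferred proof.

## II. Background and Problem Statement

### A. Notation

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, and $n=|\mathcal V|$. The neighbor set of $v$ is $\mathcal N_v$. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. For a probability distribution $\nu$ on $\mathcal V$, let $\operatorname{Ent}(\nu)=-\sum_v\nu(v)\ln\nu(v)$, and let $\sqrt\nu$ be the unit vector with entries $\sqrt{\nu(v)}$.

### B. Robustness and the W-MSR Algorithm

For nonempty $S\subseteq\mathcal V$, let $\beta(S)=\max_{v\in S}|\mathcal N_v\setminus S|$.

**Definition 1 ($r$-trap).** A nonempty set $S$ is *$r$-reachable* if $\beta(S)\ge r$. Otherwise it is an *$r$-trap*.

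**Definition 2 ($r$-robust [3]).** A graph is *$r$-robust* if it has no two disjoint $r$-traps.

An $r$-trap remains an $r$-trap when edges are deleted. Also,
$$\beta(S\cap T)\le\beta(S)+\beta(T)\qquad\text{if }S\cap T\ne\emptyset. \tag{1}$$
For $r\ge2$, every set $\mathcal V\setminus\{v\}$ is an $r$-trap, so an $r$-robust graph has minimum degree at least $r$.

**Definition 3 ($(r,s)$-robust [3]).** Let $\mathcal X_S=\{v\in S:|\mathcal N_v\setminus S|\ge r\}$. A graph is *$(r,s)$-robust* if all disjoint nonempty $S,T$ satisfy $\mathcal X_S=S$, or $\mathcal X_T=T$, or $|\mathcal X_S|+|\mathcal X_T|\ge s$.

On a time-invariant graph, W-MSR with parameter $F$ guarantees resilient consensus against at most $F$ malicious agents if and only if the graph is $(F+1,F+1)$-robust [3]. We then say that the graph *tolerates $F$ malicious agents*. We use the standard implications
$$(2F+1)\text{-robust}\ \Longrightarrow\ (F+1,F+1)\text{-robust}\ \Longrightarrow\ (F+1)\text{-robust}. \tag{2}$$
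For the first, if $S,T$ violate $(F+1,F+1)$-robustness, then $S\setminus\mathcal X_S$ and $T\setminus\mathcal X_T$ are disjoint $(2F+1)$-traps. The second is immediate.

### C. Problem Statement

**Definition 4.** For $1\le k\le r\le\lceil n/2\rceil$, let $f(n,r,k)$ be the least integer such that every $r$-robust graph on $n$ nodes has a $k$-robust spanning subgraph with at most that many edges.

Since $1$-robustness is connectivity, $f(n,r,1)=n-1$. For $k\ge2$, the trivial bounds are $kn/2\le f(n,r,k)\le\binom n2$.

**Problem 1.** Determine the order of $f(n,r,r)$.

**Problem 2.** Determine how large $r/k$ must be for $f(n,r,k)$ to be nearly linear in $n$.

## III. Bounds on Edge Counts for Robust Subgraphs

We consider two cases: no loss of robustness, and a loss by a small factor.

### A. Case 1: No Loss of Robustness

**Lemma 1.** *Let $m\ge3$ and $n_0\ge10m+5$. There is a $2$-robust graph on $n_0$ nodes in which every $2$-trap has at least $2m-2$ nodes, and which has $m^2$ edges whose individual deletion destroys $2$-robustness.*

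*Proof.* Take a node $z$, nodes $u_i,u_i',x_i,x_i',p_i,p_i'$ for $i\in[m]$, and a clique $K$ on the remaining nodes. Then $|K|\ge4m+4$. Let $U=\{u_i\}$ and $U'=\{u_i'\}$. Add the following edges:

- all edges between $U$ and $U'\cup\{z\}$;
- the paths $u_ix_ip_i$ and $u_i'x_i'p_i'$ for every $i$;
- the paths $p_1\cdots p_mz$ and $p_1'\cdots p_m'z$;
- two edges from each $p_i$ and each $p_i'$ to $K$, using $4m$ distinct nodes of $K$;
- edges from two further nodes of $K$ to both $z$ and $p_1$, and from another two to both $z$ and $p_1'$.

A $2$-trap meeting $K$ omits at most one node of $K$. A $2$-trap meeting $U\cup U'$ omits at most one node of each of $U$ and $U'$. Every $2$-trap is of one of these kinds. Indeed, $z$, $p_i$ and $p_i'$ each have at least two neighbors in $K$. A $2$-trap containing $x_i$ contains $u_i$ or $p_i$, and similarly for $x_i'$. This proves the size bound.

Suppose that $S,T$ are disjoint $2$-traps. We may assume that $S$ meets $K$ and misses $U\cup U'$, while $T$ meets $U\cup U'$ and misses $K$. Neither can contain $z$.

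The set $S$ contains one of the two nodes of $K$ adjacent to $z$ and $p_1$, so $p_1\in S$. Let $i$ be the largest index with $p_i\in S$. The next node on the path lies outside $S$, so $x_i\in S$. Similarly, $x_j'\in S$ for some $j$.

Now $z,x_i\notin T$ gives $u_i\notin T$. Next, $u_i,x_j'\notin T$ gives $u_j'\notin T$. Finally, $z,u_j'\notin T$ gives $U\cap T=\emptyset$, a contradiction. Hence the graph is $2$-robust.

After deleting any edge $u_iu_j'$, consider the disjoint sets
$$K\cup\{p_1,\dots,p_i,x_i\}\cup\{p_1',\dots,p_j',x_j'\},$$
$$(U\setminus\{u_i\})\cup U'\cup\{x_\ell:\ell\ne i\}\cup\{x_\ell':\ell\ne j\}.$$
Every node of either set has at most one neighbor outside that set, so both are $2$-traps. ∎

**Theorem 1.** *For all sufficiently large $n$ and all $2\le r\le\lceil n/2\rceil$, we have $f(n,r,r)\ge n^2/125$.*

*Proof.* If $r>n/10$, the minimum degree bound gives $n^2/20$ edges. Otherwise, apply Lemma 1 with $n_0=n-r+2$ and $m=\lfloor(n-r-3)/10\rfloor$ to obtain a graph $\mathcal G_0$. For large $n$, we have $m^2\ge n^2/125$ and $2m-2\ge r$. Form $\mathcal G$ by adding $r-2$ new nodes, each adjacent to all other nodes.

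Suppose that $S,T$ are disjoint $r$-traps of $\mathcal G$. An $r$-trap containing a new node has at least $n-r+1$ nodes. An $r$-trap containing no new node is a $2$-trap of $\mathcal G_0$, so it has at least $r$ nodes. Disjointness therefore forces both $S$ and $T$ to be $2$-traps of $\mathcal G_0$, which is impossible. Thus $\mathcal G$ is $r$-robust.

Deleting any of the $m^2$ edges of Lemma 1 creates disjoint $2$-traps in $\mathcal G_0$. These are $r$-traps of $\mathcal G$ with that edge deleted. Every $r$-robust spanning subgraph must therefore keep all $m^2$ edges. ∎

Theorem 1 solves Problem 1: $f(n,r,r)=\Theta(n^2)$ at every level $r\ge2$.

### B. Case 2: Loss of Robustness by a Small Factor

We now build a highly robust graph together with almost quadratically many disjoint edge sets $\mathcal E_\tau$, indexed by *tests* $\tau$. Deleting any one of these sets will destroy $k$-robustness.

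Fix integers $k,t,q,d,B\ge2$, and put $\kappa=k-1$ and $\rho=t\kappa$.

**Tests.** By the pigeonhole principle, there is a set $\mathbb S\subseteq[q]^d$ of at least $q^d/(dq^2)$ vectors of equal norm. Let $\Sigma=[q]^d\times\mathbb S$, with a fixed linear order. A *test* is a word $\tau\in\Omega=\Sigma^B$. We write $\tau=(x,a)$ with $x\in([q]^d)^B$ and $a\in\mathbb S^B$. For $i\in[t]$, define
$$\pi_i(\tau)=x+ia\in\Gamma^B,\qquad \Gamma=[(t+1)q]^d.$$
A *signed test* is an element of $\{+,-\}\times\Omega$. A set of signed tests is *consistent* if no test occurs in it with both signs.

**Basic sets.** A *window* $I$ is a possibly empty sequence of at most $2t^3$ distinct coordinates from $[B]$. A *cell* of $I$ consists of all signed tests with a prescribed sign and prescribed letters on $I$. Order the cells lexicographically, first by sign and then by their letters in the order of $I$.

A set is *basic on $I$* if it is consistent and is a union of at most $2t$ intervals of cells of $I$. It is *basic* if it is basic on some window.

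For $J\subseteq[B]$, let $IJ$ be $I$ followed by the coordinates of $J$ not already in $I$, in increasing order. Provided that $IJ$ is a window, each cell of $I$ is an interval of cells of $IJ$. A set basic on $I$ is then basic on $IJ$.

**Labels.** Each basic set is a *label*. For every basic $A$, $i\in[t]$, $J\subseteq[B]$ and $y\in\Gamma^J$, there is a further label
$$A[i,J,y]=A\setminus\{(\sigma,\tau):\pi_i(\tau)|_J=y\}.$$
These further labels are treated as distinct from each other and from the basic labels, even when the underlying sets coincide.

**Rules.** A *rule* has the form $X\Rightarrow(X_1,\dots,X_t)$, where all entries are labels. There are three kinds.

- **(R1)** For each label $X$ and each other basic label $A\supseteq X$, include $X\Rightarrow(A,\dots,A)$.
- **(R2)** For each window $I$ and each $A$ basic on $I$ with at least $t$ cells, include one rule $A\Rightarrow(A\setminus E_1,\dots,A\setminus E_t)$. Here the $E_p\subseteq A$ are disjoint nonempty intervals, and each $A\setminus E_p$ is basic on $I$. If $A$ has at least $t$ maximal intervals, take $t$ of them. Otherwise, partition $A$ into exactly $t$ intervals.
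- **(R3)** For each label $X=A[i,J,y]$ with $|J|\ge t$, let $j_1,\dots,j_t$ be the smallest $t$ elements of $J$. Include the rule with $X_p=A[i,J\setminus\{j_p\},y|_{J\setminus\{j_p\}}]$.

Every rule has the following property:
$$\text{each element of }X\text{ lies in }X_p\text{ for all but at most one }p\in[t]. \tag{3}$$
This is clear for (R1) and (R2). For (R3), if $(\sigma,\tau)\in X$, then $\pi_i(\tau)$ differs from $y$ at some $j\in J$. Hence $(\sigma,\tau)\in X_p$ whenever $j_p\ne j$.

**The graph $\mathcal G^*$.** There is one clique $Q_X$ for each label $X$, and these cliques are disjoint. They consist of the following nodes, all distinct.

- For each rule $X\Rightarrow(X_1,\dots,X_t)$, the clique $Q_X$ has $\rho$ *ports*. For each $p\in[t]$, each port is joined to $\kappa$ *anchors* of its own in $Q_{X_p}$.
- For each basic $A$ and each $x\in([q]^d)^B$, the clique $Q_A$ has $\rho$ *sensors of type $x$*.
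- Each clique $Q_{A[i,[B],y]}$ has $\kappa$ *markers*.
- Each clique has at least $2\rho$ *spare* nodes, with no neighbors outside the clique.

Finally, for each test $\tau=(x,a)$, add an edge set $\mathcal E_\tau$. For every basic $A$ and $i\in[t]$, it joins all sensors of type $x$ in $Q_A$ to all markers in $Q_{A[i,[B],\pi_i(\tau)]}$.

**Lemma 2.** *Every $k$-robust spanning subgraph of $\mathcal G^*$ has at least $|\Omega|$ edges.*

*Proof.* An edge of $\mathcal E_\tau$ determines $x$, $i$ and $x+ia$, and hence $\tau$. The sets $\mathcal E_\tau$ are therefore disjoint. It suffices to show that deleting any one of them destroys $k$-robustness.

Fix $\tau=(x,a)$ and delete $\mathcal E_\tau$. For $\sigma\in\{+,-\}$, let
$$S^\sigma=\bigcup\{Q_X:(\sigma,\tau)\in X\}.$$
These two sets are disjoint because labels are consistent. They are nonempty because $\{\sigma\}\times\Omega$ is basic. We check that every node of $S^\sigma$ has at most $\kappa$ neighbors outside $S^\sigma$.

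For ports, this follows from (3). An anchor has one neighbor outside its clique, and a spare node has none. A marker of $Q_{A[i,[B],y]}\subseteq S^\sigma$ has all its external neighbors in $Q_A$, which also lies in $S^\sigma$.

Now consider a sensor of type $x'$ in $Q_A\subseteq S^\sigma$. Its neighbors outside $S^\sigma$ can only be markers of the cliques $Q_{A[i,[B],\pi_i(\tau)]}$, $i\in[t]$. If $x'=x$, all edges to these markers have been deleted.

Suppose instead that $x'\ne x$ and that the sensor has such neighbors for two indices $i<j$. Then there are $a',a''\in\mathbb S^B$ with
$$x'+ia'=x+ia,\qquad x'+ja''=x+ja.$$
Subtracting gives $a''=\frac ij a'+(1-\frac ij)a$. In each of the $B$ coordinates, all three vectors lie on one sphere. Strict convexity gives $a'=a$, and so $x'=x$, a contradiction. Thus at most one index occurs, and it contributes $\kappa$ neighbors.

Hence $S^+$ and $S^-$ are disjoint $k$-traps. ∎

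**Lemma 3.** *The graph $\mathcal G^*$ is $\rho$-robust.*

The proof is given in the Appendix. It remains to choose the parameters.

**Theorem 2.** *Let $2\le k\le n^{1/4}$ and $k\le r\le k(\ln n)^{1/5}$. Then*
$$f(n,r,k)\ge(n/k^2)^{2-o(1)}$$
*as $n\to\infty$, uniformly in $r$ and $k$.*

*Proof.* Let $M$ count the pairs consisting of a window and a set basic on it. A window has at most $2q^{4dt^3}$ cells, and a basic set is specified by at most $4t$ interval endpoints. Thus
$$M\le(B+1)^{2t^3}\big(3q^{4dt^3}\big)^{4t}.$$
The number of labels is at most
$$M+tM(1+|\Gamma|)^B\le2tM((t+2)q)^{dB}.$$
Each label is the left side of at most $3M$ rules, and each rule uses $\rho+\rho^2$ nodes. Including sensors, markers and $2\rho$ spare nodes per clique, $\mathcal G^*$ has at most
$$20k^2t^3M^2((t+2)q)^{dB} \tag{4}$$
nodes.

Put $N=\ln(n/k^2)\ge\frac12\ln n$, and choose
$$t=\Big\lceil\frac r{k-1}\Big\rceil,\qquad d=\lceil N^{1/15}\rceil,\qquad q=2^d,\qquad B=\Big\lfloor\frac{N-N^{0.95}}{d\ln((t+2)q)}\Big\rfloor.$$
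Then $t\ge2$, $t=O(N^{1/5})$ and $\rho\ge r$. Moreover,
$$\ln M=O(t^3\ln B+t^4d^2)=O(N^{14/15})=o(N^{0.95}).$$
Hence (4) is at most $k^2e^N=n$ for large $n$. Add spare nodes to reach exactly $n$ nodes.

By Lemmas 2 and 3, $f(n,r,k)\ge|\Omega|$. Since $d,B\to\infty$ and $\ln(t+2)=o(\ln q)$,
$$\ln|\Omega|\ge B\big(2d\ln q-\ln(dq^2)\big)=(2-o(1))N. \qquad ∎$$

## IV. Construction of Sparse Robust Subgraphs

We now show that this obstruction disappears when $r/k$ is a larger power of $\ln n$. The subgraph will be a union of $O(\ln^2n)$ sparse pieces. Throughout this section, $n\ge3$.

### A. Seeds

**Definition 5 ($\rho$-seed).** A set $Y\subseteq\mathcal V$ is a *$\rho$-seed* of a graph if it meets every $\rho$-trap.

These are the percolating sets of $\rho$-neighbor bootstrap percolation. Seeds are nonempty because $\mathcal V$ is a trap. The following standard observation shows that few edges certify a single seed.

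**Lemma 4.** *If $Y$ is a $\rho$-seed of $\mathcal G$, then it is a $\rho$-seed of a spanning subgraph $\mathcal D_Y$ with at most $\rho n$ edges.*

*Proof.* Start with $X=Y$. While $X\ne\mathcal V$, the set $\mathcal V\setminus X$ is not a $\rho$-trap, so some $v\notin X$ has at least $\rho$ neighbors in $X$. Put $\rho$ of these edges in $\mathcal D_Y$ and add $v$ to $X$.

In any nonempty set disjoint from $Y$, the node added first has at least $\rho$ neighbors outside that set in $\mathcal D_Y$. ∎

The next lemma finds a set of nodes that every trap almost entirely contains. It is the only place where we use the robustness of $\mathcal G$.

**Lemma 5.** *Let $L=\lceil10\ln n\rceil+1$, and let $\mathcal G$ be $r$-robust with $r\ge L\rho$. There is a nonempty $W\subseteq\mathcal V$ such that every $\rho$-trap contains more than $0.9|W|$ nodes of $W$. Consequently, every $Y\subseteq W$ with $|Y|\ge|W|/10$ is a $\rho$-seed.*

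*Proof.* Let $m_j$ be the minimum size of a $j\rho$-seed. We have $1\le m_j\le n$ and $0.9^{L-1}n<1$. Therefore $m_{j-1}>0.9m_j$ for some $2\le j\le L$. Let $W$ be a $j\rho$-seed of size $m_j$.

Fix a $\rho$-trap $S$. By robustness, it meets every $(j-1)\rho$-trap $T$. By (1), $S\cap T$ is a $j\rho$-trap, so it meets $W$. Thus $W\cap S$ is a $(j-1)\rho$-seed, and
$$|W\cap S|\ge m_{j-1}>0.9|W|. \qquad ∎$$

A trap of $\mathcal D_Y$ is only guaranteed to meet $Y$. If its boundary is much smaller than $\rho$, it must contain almost all of $Y$ under suitable weights.

**Lemma 6.** *Let $Y$ be a $tk$-seed of $\mathcal D_Y$. For each $v\in\mathcal V$, there is a probability distribution $\mu_v^Y$ supported on $Y$ such that*
$$\mu_v^Y(\mathcal V\setminus S)\le\frac{\ln n}{t}$$
*for every $k$-trap $S$ of $\mathcal D_Y$ containing $v$.*

*Proof.* Let $S$ be a random $k$-trap containing $v$, with any distribution. By (1), the intersection of $t$ independent copies of $S$ is a $tk$-trap. It therefore always meets $Y$, so
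$$\sum_{y\in Y}\Pr(y\in S)^t\ge1.$$
Hence some $y\in Y$ satisfies $\Pr(y\in S)\ge n^{-1/t}\ge1-(\ln n)/t$.

Apply von Neumann's minimax theorem to the finite game with payoff $\mathbf 1[y\in S]$. It gives a single distribution on $Y$ that achieves this bound against every $S$. ∎

### B. Combining the Seeds

We need two standard tools. The first is a random projection argument of the kind used in [16], [18].

**Lemma 7.** *Let $(\psi_w)_{w\in W}$ be Euclidean vectors, where $1\le|W|\le n$. At least one of the following holds.*

(a) *There is $Y\subseteq W$ with $|Y|\ge|W|/10$ and $\|\psi_y-\psi_{y'}\|\le1$ for all $y,y'\in Y$.*

(b) *There are $P,P'\subseteq W$, each of size at least $|W|/10$, with $\|\psi_w-\psi_{w'}\|\ge1/(60\sqrt{\ln n})$ for all $w\in P$ and $w'\in P'$.*

*Proof.* Suppose that (a) fails. Then $|W|>10$, and fewer than a tenth of the ordered pairs in $W^2$ are at distance at most $1/2$. Let $h(w)=\langle g,\psi_w\rangle$, where $g$ is a standard Gaussian vector.

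By the Gaussian tail bound and a union bound, with probability at least $1-n^{-5/2}>1/2$,
$$|h(w)-h(w')|\le3\sqrt{\ln n}\,\|\psi_w-\psi_{w'}\|\quad\text{for all }w,w'. \tag{5}$$
Call a pair *close* if $|h(w)-h(w')|\le1/20$. A pair at distance greater than $1/2$ is close with probability at most $0.2/\sqrt{2\pi}<0.08$. The expected fraction of close ordered pairs is thus at most $0.18$. By Markov's inequality, we can fix $g$ so that (5) holds and this fraction is at most $0.36$.

Sort $W$ by $h$. Let $P$ and $P'$ be the first and last $\lceil|W|/10\rceil$ elements. More than $0.8|W|$ elements have values in $[\max_Ph,\min_{P'}h]$. This interval must be longer than $1/20$, since otherwise the fraction of close pairs would exceed $0.64$. Now (5) gives (b). ∎

The second tool is the inequality
$$\operatorname{Ent}\Big(\frac{\nu+\nu'}2\Big)\ge\frac{\operatorname{Ent}(\nu)+\operatorname{Ent}(\nu')}2+\frac14\big\|\sqrt\nu-\sqrt{\nu'}\big\|^2. \tag{6}$$
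To verify it, let $\bar\nu=(\nu+\nu')/2$. The gain in entropy equals $\frac12D(\nu\|\bar\nu)+\frac12D(\nu'\|\bar\nu)$, where $D$ is relative entropy. The inequality $-\ln z\ge1-z$, applied to $z=\sqrt{\bar\nu(v)/\nu(v)}$, gives $D(\nu\|\bar\nu)\ge\|\sqrt\nu-\sqrt{\bar\nu}\|^2$. The same holds for $\nu'$. Then (6) follows from $\|u\|^2+\|u'\|^2\ge\frac12\|u-u'\|^2$.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $n\ge3$, $k\ge1$ and $r\ge Ck\ln^4n$, every $r$-robust graph on $n$ nodes has a $k$-robust spanning subgraph with at most $Ckn\ln^5n$ edges.*

*Proof.* Set
$$\delta=\frac1{14400\ln n},\quad R=\Big\lceil\frac{\ln n}{\delta}\Big\rceil,\quad t=\lceil25R\ln n\rceil,\quad\rho=tk,\quad\varepsilon=\frac{\ln n}t.$$
Then $R\varepsilon\le1/25$ and $L\rho=O(k\ln^4n)$. For large enough $C$, Lemma 5 applies and gives a set $W$.

We build a subgraph in rounds. After $\ell$ rounds, we maintain a spanning subgraph $\mathcal H_\ell$ with at most $2\ell\rho n$ edges. We also maintain, for every node $v$, a distribution $\nu_v$ on $\mathcal V$ such that:

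(i) $\nu_v(\mathcal V\setminus S)\le\ell\varepsilon$ for every $k$-trap $S$ of $\mathcal H_\ell$ containing $v$;

(ii) $\operatorname{Ent}(\nu_v)\ge\ell\delta$.

Initially, $\mathcal H_0$ has no edges and $\nu_v$ is the point mass at $v$. In each round, apply Lemma 7 to the vectors $\psi_w=\sqrt{\nu_w}$, $w\in W$.

**If (a) fails,** take $P,P'$ from (b). Both are $\rho$-seeds by Lemma 5. Using Lemmas 4 and 6, define
$$\mathcal H_{\ell+1}=\mathcal H_\ell\cup\mathcal D_P\cup\mathcal D_{P'},\qquad
\nu_v^{\rm new}=\sum_{w\in P}\sum_{w'\in P'}\mu_v^P(w)\,\mu_v^{P'}(w')\,\frac{\nu_w+\nu_{w'}}2.$$

Let $S$ be a $k$-trap of $\mathcal H_{\ell+1}$ containing $v$. It is also a $k$-trap of $\mathcal H_\ell$, $\mathcal D_P$ and $\mathcal D_{P'}$. Each of $\mu_v^P$ and $\mu_v^{P'}$ puts mass at most $\varepsilon$ outside $S$. For $w\in S$, the distribution $\nu_w$ puts mass at most $\ell\varepsilon$ outside $S$. This proves (i) for $\ell+1$.

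By (6) and (b), every mixture $(\nu_w+\nu_{w'})/2$ in the sum has entropy at least $(\ell+1)\delta$. Concavity of entropy proves (ii) for $\ell+1$.

**If (a) holds,** stop. Entropy is at most $\ln n$, so (ii) ensures that this happens for some $\ell\le R$. The set $Y$ from (a) is a $\rho$-seed by Lemma 5. Let $\mathcal H=\mathcal H_\ell\cup\mathcal D_Y$. It has at most
$$(2R+1)\rho n=O(kn\ln^5n)$$
edges.

Suppose that $S,S'$ are disjoint $k$-traps of $\mathcal H$. They are $\rho$-traps of $\mathcal D_Y$, so there are $y\in S\cap Y$ and $y'\in S'\cap Y$. Apply Cauchy–Schwarz separately on $S$ and its complement. By (i),
$$\langle\psi_y,\psi_{y'}\rangle\le\sqrt{\nu_{y'}(S)}+\sqrt{\nu_y(\mathcal V\setminus S)}\le2\sqrt{R\varepsilon}\le\frac25.$$
However, unit vectors at distance at most $1$ have inner product at least $1/2$. This contradiction shows that $\mathcal H$ is $k$-robust. ∎

**Remark 1.** For $k\ge2$, every $k$-robust graph has at least $kn/2$ edges. The subgraph in Theorem 3 is therefore within a factor $O(\ln^5n)$ of the best design with unrestricted links. The constant $C$ is large, and we have not optimized it.

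## V. Consequences and Comparison with Other Graph Properties

Theorems 2 and 3 answer Problem 2 for $k\le n^{o(1)}$, up to the exponent of the logarithm.

**Corollary 1.** *Let $2\le k\le n^{o(1)}$ and $k\le r\le\lceil n/2\rceil$. Then*
$$f(n,r,k)=\begin{cases}n^{2-o(1)}&\text{if }r/k\le(\ln n)^{1/5},\\ n^{1+o(1)}&\text{if }r/k\ge C\ln^4n.\end{cases}$$

The results also apply to the exact condition for W-MSR.

**Corollary 2.**

(a) *For every fixed $F\ge1$ and all large $n$, some $n$-node graph tolerates $F$ malicious agents, while each of its spanning subgraphs that tolerates one malicious agent has $n^{2-o(1)}$ edges.*

(b) *Suppose that a graph on $n\ge3$ nodes tolerates $F$ malicious agents and that $F+1\ge C(2F'+1)\ln^4n$. Then some spanning subgraph with at most $C(2F'+1)n\ln^5n$ edges tolerates $F'$ malicious agents.*

*Proof.* For (a), apply Theorem 2 with $r=2F+1$ and $k=2$. For (b), apply Theorem 3 with $r=F+1$ and $k=2F'+1$. In both cases, use (2). ∎

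Table I compares these bounds with known ones.

**Table I. Worst-case number of edges to be kept ($k\ge2$).**

| Given graph | Required spanning subgraph | Edges |
|---|---|---|
| Complete | $\lceil n/2\rceil$-robust | $(3/8+o(1))n^2$ [1], [2] |
| Complete | $k$-robust | $\Theta(kn)$ [3], [4] |
| $k$-connected | $k$-connected | $\Theta(kn)$ [8], [9] |
| $k$-robust | $k$-robust | $\Theta(n^2)$ (Theorem 1) |
| $r$-robust, $r\ge k$ fixed | $k$-robust | $n^{2-o(1)}$ (Theorem 2) |
| $r$-robust, $r\ge Ck\ln^4n$ | $k$-robust | $O(kn\ln^5n)$ (Theorem 3) |

## VI. Conclusion

When links must be selected from a given network, robustness can cost far more edges than unrestricted constructions suggest. For fixed robustness levels $r\ge k\ge2$, almost quadratically many links may be needed. After a loss by a factor $O(\ln^4n)$, a near-linear number always suffices. Two questions remain open: where between $(\ln n)^{1/5}$ and $\ln^4n$ the transition occurs, and whether the subgraphs of Theorem 3 can be found in polynomial time.

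## VII. Appendix

*Proof of Lemma 3.* Suppose that $S,S'$ are disjoint $\rho$-traps of $\mathcal G^*$. Let $\mathcal F$ and $\mathcal F'$ be the nonempty families of labels whose cliques meet $S$ and $S'$, respectively. We will find a test $\tau$ whose edges $\mathcal E_\tau$ make $S$ $\rho$-reachable.

**First part: cores and conflicts.** A $\rho$-trap meeting a clique omits at most $\rho-1$ of its nodes. Each clique has at least $2\rho$ nodes, so $\mathcal F\cap\mathcal F'=\emptyset$.

If $X\in\mathcal F$ and $X\Rightarrow(X_1,\dots,X_t)$ is a rule, then $S$ contains one of the $\rho$ ports of that rule. It must also contain one of the $\rho$ anchors of this port. Hence some $X_p$ belongs to $\mathcal F$. The same holds for $\mathcal F'$. By (R1), both families are closed under taking basic supersets. In particular, each contains a basic set.

A *core* of $\mathcal F$ on a window $I$ is an inclusion-minimal set among the basic labels in $\mathcal F$ that are basic on $I$. Cores of $\mathcal F'$ are defined likewise. By (R2), a core has at most $t-1$ cells. We write $|A|$ for the number of cells of a core $A$ on its window.

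A *state* is a triple $(I,A,A')$, where $A$ and $A'$ are cores of $\mathcal F$ and $\mathcal F'$ on $I$. For a cell $e$, let $-e$ be the cell with the same letters and the opposite sign. A *conflict* is a cell $e$ of $A$ such that $-e$ is a cell of $A'$.

Every state has a conflict. Otherwise $A\cup A'$ would be consistent and have fewer than $2t$ cells. It would then be basic and belong to both families. The number $c(A,A')$ of conflicts therefore lies between $1$ and $t-1$.

**Second part: an initial state.** Take a core of $\mathcal F$ on any window. Its cells carry fewer than $t$ distinct words. We can choose at most $t$ coordinates that distinguish these words, by repeatedly adding a coordinate that separates two words not yet separated. Let $I_1$ be a window consisting of these coordinates.

Enlarge each cell of the core to the cell of $I_1$ containing it. The resulting set is still consistent, so it is basic on $I_1$ and belongs to $\mathcal F$. Obtain a window $I_2$ for $\mathcal F'$ in the same way.

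Now $\mathcal F$ has a core on $I_1I_2$, and $\mathcal F'$ has a core on $I_2I_1$. These windows have the same cells. The latter core has fewer than $t$ cells, so it is also basic on $I_1I_2$ and contains a core there. Thus some state has a window of length at most $2t$.

**Third part: a stable state.** A *successor* of $(I,A,A')$ is a state $(IJ,\hat A,\hat A')$ with $|J|\le t$, $\hat A\subseteq A$ and $\hat A'\subseteq A'$. Whenever $IJ$ is a window, such cores exist, because $A$ and $A'$ are basic on $IJ$. Define the integer
$$\Phi=t(|A|+|A'|)-c(A,A'),\qquad t+1\le\Phi\le2t^2-2t-1.$$

Starting from the initial state, move to a successor with larger $\Phi$ for as long as possible. There are at most $2t^2-3t-2$ moves, so the window length never exceeds $2t^3-3t^2$. In particular, there is always room for $t$ more coordinates. Let $(I,A,A')$ be the final state.

Consider any successor $(IJ,\hat A,\hat A')$. Every cell of $A$ meets $\hat A$. Otherwise, the cells of $A$ that do meet $\hat A$ would form a smaller member of $\mathcal F$ basic on $I$. Hence $|\hat A|\ge|A|$, and likewise $|\hat A'|\ge|A'|$.

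If either inequality were strict, $\Phi$ would increase by at least $t-(t-2)>0$. Thus each cell of $A$ contains exactly one cell of $\hat A$, and the same holds for $A'$ and $\hat A'$.

Each conflict of the successor lies inside a conflict of $(I,A,A')$, and distinct ones lie inside distinct ones. Since $\Phi$ does not increase, $c(\hat A,\hat A')\ge c(A,A')$. Therefore every conflict of the final state contains a conflict of every successor.

**Fourth part: recovering a test.** Fix a conflict $e$ of the final state and a set $J$ with $|J|\le t$. For any successor on $IJ$, the cell of $\hat A$ inside $e$ is the opposite of the cell of $\hat A'$ inside $-e$.

The cores $\hat A$ and $\hat A'$ can be chosen independently. Holding $\hat A'$ fixed shows that the cell of $\hat A$ inside $e$ is the same for all choices of $\hat A$. Call it $e_J$. Thus
$$\text{every core of }\mathcal F\text{ on }IJ\text{ that lies in }A\text{ contains }e_J. \tag{7}$$

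For $j\in J$, enlarge each cell of such a core to the cell of $I\{j\}$ containing it. The result lies in $A$, has $|A|$ cells, and belongs to $\mathcal F$. It contains a core on $I\{j\}$, which also has $|A|$ cells by the third part. Hence it is itself a core, and $e_J\subseteq e_{\{j\}}$.

Define a test $\tau=(x,a)$ by taking its $j$th letter from $e_{\{j\}}$, for each $j\in[B]$. Then every signed test in $e_J$ agrees with $\tau$ on $J$, whenever $|J|\le t$.

**Fifth part: the contradiction.** Let $|J|\le t$. The set $A\setminus e_J$ is a consistent union of at most $t$ intervals of cells of $IJ$, so it is basic. By (7), it contains no core on $IJ$, and so it is not in $\mathcal F$.

For every $i\in[t]$,
$$A[i,J,\pi_i(\tau)|_J]\subseteq A\setminus e_J.$$
By (R1), the label on the left is not in $\mathcal F$ either. Rule (R3) and induction on $|J|$ extend this conclusion to all $J\subseteq[B]$.

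Taking $J=[B]$, we find that $S$ misses all $t$ cliques $Q_{A[i,[B],\pi_i(\tau)]}$. However, $A\in\mathcal F$, so $S$ contains one of the $\rho$ sensors of type $x$ in $Q_A$. This sensor is adjacent to the $t\kappa=\rho$ markers of those cliques, all of which lie outside $S$. This contradicts the assumption that $S$ is a $\rho$-trap. ∎

## References

[1] H. Lee and D. Panagou, "Minimal construction of graphs with maximum robustness," arXiv:2507.00415, 2025.

[2] H. Lee and D. Panagou, "Construction of the sparsest maximally $r$-robust graphs," in *Proc. IEEE CDC*, 2024. arXiv:2409.19465.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[4] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," in *Proc. ACC*, 2012.

[5] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 3, 2015.

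[6] M. Sood, E. C. Elumar, and O. Yağan, "On balancing sparsity with reliable connectivity in distributed network design with random K-out graphs," arXiv:2508.11863, 2025.

[7] R. Wehbe and R. K. Williams, "Probabilistic resilience of dynamic multi-robot systems," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[8] W. Mader, "Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen," *Arch. Math.*, vol. 23, 1972.

[9] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, 1992.

[10] A. A. Benczúr and D. R. Karger, "Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time," in *Proc. STOC*, 1996.

[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

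[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[14] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.

[15] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. SODA*, 2022. arXiv:2107.09423.

[16] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, vol. 56, 2009.

[17] R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi, "On a cut-matching game for the sparsest cut problem," Tech. Rep., Univ. of California, Berkeley, 2007.

[18] S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM*, vol. 56, 2009.
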